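# Robust Inventory Management: Solving the Bellman Problem for Strong-Law Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fully adaptive min-max inventory problems in which bounds on cumulative demand couple the uncertainty across time, as in sets motivated by limit theorems. Known closed-form policies for these sets re-solve a static model at each review and do not anticipate later reviews. Let $s$ and $h$ be the shortage and holding costs, and let demand rates lie in $[a,b]$. We prove three results. (1) If costs are charged at the end of each period and final inventory is settled at the purchase cost, the optimal policy and cost have closed forms, for arbitrary bounds on cumulative demand. The base-stock level is an integral of exit probabilities of a random walk driven by a coin with bias $h/(s+h)$. (2) In the continuous-time model of Wagner (2018), with arbitrary review epochs and $1/2\le s/(s+h)\le a/b$, the Bellman problem reduces exactly to a recursion on concave functions of one variable. (3) In the same model, for all parameters and $n$ reviews at a fixed spacing, a closed-form stationary policy is optimal up to an additive $O(\log n)$. In contrast, the rolling-horizon policy can exceed the optimal cost by a factor of order $n$. For the strong-law set, the policies in (1) and (3) retain explicit guarantees when total demand violates its bounds.

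**Keywords:** inventory management • robust optimization • dynamic programming • optimal control • random walks

## 1. Introduction

A robust inventory model is most useful when its uncertainty set rules out demand that stays extreme for a long time. Limit theorems suggest doing this by bounding cumulative demand. Such bounds make the past informative about the future, since high demand today leaves less room for high demand later. An optimal policy must anticipate what later reviews will reveal and how it will respond.

Wagner (2018) proposed a continuous-time model of this kind, with a set motivated by the strong law of large numbers. He solved a static version in closed form and re-solved it at each review. He chose this rolling-horizon design because he found closed forms intractable in the anticipatory models, those governed by a Bellman equation. This leaves three questions. What is the optimal adaptive policy? How much does re-solving lose? What can be guaranteed when observed demand is inconsistent with the set? We address all three, in his model and in its periodic counterpart. The main tool is a random demand process, generated by independent coin flips, against which no policy can gain by adapting.

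### 1.1. Literature Review

Three streams of work are relevant: (1) robust inventory models with coupled uncertainty, (2) exact solutions of dynamic robust problems, and (3) sequential prediction.

Bertsimas and Thiele (2006) applied budgets of uncertainty to inventory control, protecting each constraint separately. Bienstock and Özbay (2008), Gorissen and den Hertog (2013), and Ardestani-Jaafari and Delage (2016) charge a plan for a single worst demand path, as we do. Bandi and Bertsimas (2012) built uncertainty sets from limit theorems. The closest papers to ours are Mamani et al. (2017), who use partial-sum sets in discrete time, and Wagner (2018). Both obtain closed forms for a static model and apply them on a rolling horizon.

Adjustable robust optimization is NP-hard in general (Ben-Tal et al. 2004). Bertsimas et al. (2010) proved that affine policies are optimal for one-dimensional systems with box uncertainty, and Iancu et al. (2013) extended this to certain lattice subsets of a hypercube. Work on other coupled sets includes restricted policy classes (Bandi et al. 2019) and approximation schemes (Halman and Nannicini 2024). Closed forms exist in distributionally robust models, with independent demand (Shapiro 2012) or martingale demand (Xin and Goldberg 2022, Leng et al. 2026). Those models constrain expectations, whereas ours constrains every path. We know of no earlier closed-form solution of the adaptive problem for strong-law or general partial-sum sets.

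Evaluating a minimax game by random play goes back to Cover (1965); see also Abernethy et al. (2008) and Cesa-Bianchi and Shamir (2011). Section 3 adapts that idea. The inventory problem adds continuous demand, pathwise constraints, and orders that cannot be reversed. In Section 4 we also use the marginal-vector construction of Shapley (1971), and a re-solving martingale familiar from revenue management (Jasin and Kumar 2012).

### 1.2. Contributions

1. We solve the periodic model in closed form for arbitrary upper and lower bounds on every partial sum of demand (Theorem 1). We assume that final inventory is settled at cost and that the width of each period's demand interval is at most the next period's upper bound. The latter always holds for stationary intervals.

2. We solve Wagner's continuous-time model exactly when $1/2\le s/(s+h)\le a/b$, for arbitrary review epochs and purchase costs (Theorem 2). The recursion can fail whenever $s/(s+h)>a/b$.

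3. For all parameters and equally spaced reviews, we find the optimal long-run cost and a closed-form policy that is within $O(\log n)$ of optimal over $n$ periods (Theorem 3).

4. For the strong-law set, we bound the cost of the policies of Theorems 1 and 3 when total demand leaves its assumed range. We also give exact examples of the loss from rolling-horizon re-solving.

### 1.3. Paper Outline

Section 2 defines the model. Section 3 treats the periodic problem, and Section 4 the continuous-time problem. Section 5 compares policies and discusses review frequency. Section 6 concludes. Auxiliary proofs are in the appendix.

## 2. Adaptive Model with a Strong-Law Uncertainty Set

Fix $0\le a<b$, $a\le\mu_a\le\mu_b\le b$, $s,h>0$, and a purchase cost $c\ge0$. Write
$$w=b-a,\qquad p=\frac{h}{s+h},\qquad \kappa=sp=h(1-p),\qquad \ell(x)=\max\{hx,-sx\}.$$
We use $x^\pm=\max\{\pm x,0\}$ for scalars $x$, and $\operatorname{med}$ for the median of three numbers. In terms of cumulative demand, Wagner's uncertainty set is
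$$\Omega=\Big\{D:\ D(t)=\int_0^t d(u)\,du,\ \ a\le d\le b,\ \ \mu_aT\le D(T)\le\mu_bT\Big\}.$$

Demand is reviewed at epochs $0=\tau_0<\dots<\tau_{n-1}<T$, and we put $\tau_n=T$. A *policy* chooses a nonnegative, nondecreasing cumulative order function $Q$. Its values on $[\tau_{i-1},\tau_i)$ may depend only on demand up to $\tau_{i-1}$. Jumps of $Q$ are impulse orders. Initial inventory and lead time are zero, and unmet demand is backlogged. The problem is
$$C^*=\inf_{\text{policies}}\ \sup_{D\in\Omega}C(Q,D),\qquad C(Q,D)=cQ(T)+\int_0^T\ell(Q(t)-D(t))\,dt .$$

Our lower bounds use independent coins that show heads with probability $p$. Let $\sigma_i=s$ if coin $i$ shows heads and $\sigma_i=-h$ otherwise. Then
$$E\sigma_i=0\qquad\text{and}\qquad \ell(Q-D)\ge\sigma_i(D-Q).\tag{1}$$
If $Q$ is chosen before coin $i$ is seen, it drops out of the expectation of the right-hand side.

## 3. Periodic Robust Inventory Management

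In this section there are $n$ periods, with demands $d_i$ and partial sums $D_i$. The uncertainty set is any nonempty set of the form
$$\mathcal U=\{d:\ a_i\le d_i\le b_i,\ \ L_i\le D_i\le U_i,\ \ i=1,\dots,n\},$$
where $a_i\ge0$. We write $w_i=b_i-a_i$ and assume $w_i\le b_{i+1}$ for $i<n$.

The cumulative orders satisfy $0\le Q_1\le\dots\le Q_n$, and $Q_i$ depends on $d_1,\dots,d_{i-1}$. Following Veinott (1965), final inventory or backlog is settled at price $c$. The total cost is then $cD_n+\sum_i\ell(Q_i-D_i)$. Let $C^*_{\rm per}$ be its min-max value.

Without changing $\mathcal U$, take $L_i$ and $U_i$ to be the minimum and maximum of $D_i$ over $\mathcal U$, with $L_0=U_0=0$. Then $L_i-L_{i-1}$ and $U_i-U_{i-1}$ lie in $[a_i,b_i]$. Given $D_{i-1}=z$, the possible values of $D_i$ form the interval with endpoints
$$\underline z=\max\{z+a_i,L_i\},\qquad \overline z=\min\{z+b_i,U_i\}.$$

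Let $\hat c=\min\{c,h\}$ and $\rho=(s+\hat c)/(s+h)$. Let $\xi_i=b_i$ on heads and $\xi_i=a_i$ on tails.

**Definition 1.** Consider the walk $u+\xi_{i+1}+\dots+\xi_j$ for $j=i,\dots,n$. It *exits below* at $j$ if it is less than $L_j$, and *exits above* if it is at least $U_j$. Set
$$\varphi_i(u)=\Pr(\text{the first exit is below})+\rho\Pr(\text{there is no exit}).$$
The *reflected walk* starts at $X_0=0$ and moves from $z=X_{i-1}$ to $X_i=\overline z$ on heads and to $X_i=\underline z$ on tails.

**Theorem 1.** *It is optimal to order, in period $i$, up to the inventory level*
$$Q_i-D_{i-1}=a_i+\int_{a_i}^{b_i}\varphi_i(D_{i-1}+u)\,du.\tag{2}$$
*The resulting orders are nonnegative for every $d\in\mathcal U$, and*
$$C^*_{\rm per}=(c-\hat c)U_n+E\Big[\hat cX_n+\sum_{i=1}^n\sigma_i(X_i-X_{i-1})\Big].\tag{3}$$

**Proof of Theorem 1.** We have $\varphi_i=1$ below $L_i$ and $\varphi_i=0$ from $U_i$ on. On $[L_i,U_i)$, we have $\varphi_n=\rho$ and, for $i<n$,
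$$\varphi_i(u)=p\,\varphi_{i+1}(u+b_{i+1})+(1-p)\,\varphi_{i+1}(u+a_{i+1}).\tag{4}$$
By induction, each $\varphi_i$ is nonincreasing with values in $[0,1]$.

Define $V_i$ on $[L_i,U_i]$ by $V_n(z)=\hat cz+(c-\hat c)U_n$ and
$$V_{i-1}(z)=p\,[s(\overline z-z)+V_i(\overline z)]+(1-p)\,[-h(\underline z-z)+V_i(\underline z)].\tag{5}$$
Then $V_0(0)$ is the right-hand side of (3). These functions are continuous and piecewise linear. We claim that their right derivatives satisfy
$$V_i'=(s+h)\varphi_i-s\quad\text{on }[L_i,U_i).\tag{6}$$
This is clear for $i=n$. Assume it for $i$. The first bracket in (5) has right derivative $V_i'(z+b_i)$ if $z+b_i<U_i$, and $-s$ otherwise. In both cases this equals $(s+h)\varphi_i(z+b_i)-s$. The second bracket has right derivative $V_i'(z+a_i)$ if $z+a_i\ge L_i$, and $h$ otherwise. In both cases this equals $(s+h)\varphi_i(z+a_i)-s$. Now (4) gives (6) for $i-1$.

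*Upper bound.* With $z=D_{i-1}$, rule (2) reads $Q_i=\underline z+\int_{\underline z}^{\overline z}\varphi_i$. Hence $Q_i\in[\underline z,\overline z]$, and (6) gives
$$h(Q_i-\underline z)+V_i(\underline z)=s(\overline z-Q_i)+V_i(\overline z).$$
Averaging the two sides with weights $1-p$ and $p$ shows that both equal $V_{i-1}(z)$.

The slopes of $V_i$ lie in $[-s,h]$. So $x\mapsto\ell(Q_i-x)+V_i(x)$ is nonincreasing up to $Q_i$ and nondecreasing afterwards. Therefore
$$\ell(Q_i-D_i)+V_i(D_i)\le V_{i-1}(D_{i-1}).\tag{7}$$
Summing over $i$ and using $cD_n\le V_n(D_n)$ bounds the cost by $V_0(0)$.

*Feasibility.* Clearly $Q_1\ge0$. By (2), $Q_{i+1}$ is a nondecreasing function of $D_i$, because $0\le\varphi_{i+1}\le1$. It therefore suffices to consider $D_i=\underline z$. For $u\ge L_i$, monotonicity and (4) give $\varphi_i(u)\le\varphi_{i+1}(u+a_{i+1})$. Thus
$$Q_i\le\underline z+\int_0^{w_i}\varphi_{i+1}(\underline z+a_{i+1}+u)\,du\le Q_{i+1}-a_{i+1}+(w_i-w_{i+1})^+\le Q_{i+1}.\tag{8}$$
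The last step uses $w_i\le b_{i+1}$.

*Lower bound.* Suppose $c\le h$, and let demand follow the reflected walk. For any policy, $Q_i-X_{i-1}$ is independent of $\sigma_i$. By (1), the expected cost is at least $V_0(0)$, and so is the worst-case cost.

If $c>h$, put $L_i'=U_n-\sum_{j>i}b_j\le U_i$. On tails, move to $\max\{\underline z,L_i'\}$ instead of $\underline z$. Inductively $X_i\ge L_i'$ and the moves are feasible, so $X_n=U_n$ and $cX_n=V_n(X_n)$. A walk started below $L_i'$ never exits above, and $\rho=1$. Hence $V_i'=h$ below $L_i'$, and the modification leaves the second bracket of (5) unchanged. The same lower bound follows. ∎

### 3.1. Discussion of Theorem 1

The static newsvendor balance orders up to $(s\overline z+h\underline z)/(s+h)$, so it gives each uncertain unit the same weight $s/(s+h)$. The optimal policy gives unit $u$ the weight $\varphi_i(u)$. The weight is high if future demand is likely to reach its lower bound first, and low if it is likely to reach its upper bound first.

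The bias of the coin behind these probabilities depends only on the costs, and not on any estimate of mean demand.

For stationary intervals, the walk from a given point has $O(n^2)$ states and the integrand in (2) has $O(n)$ jumps. The policy can therefore be evaluated exactly in polynomial time.

### 3.2. The Strong-Law Set and Inconsistent Demand

Suppose $a_i=a$, $b_i=b$, and the only cumulative constraint is $L\le D_n\le U$, where $L=n\mu_a$ and $U=n\mu_b$. Let $B_j=ja+w\cdot\mathrm{Binomial}(j,p)$ and
$$G(z)=\hat cz+(c-\hat c)U-(s+\hat c)(z-U)^+-(h-\hat c)(L-z)^+.$$

**Corollary 1.**

1. *The optimal cost is $C^*_{\rm per}=n\kappa w+E\,G(B_n)$. An optimal order-up-to level in period $i$ is*
$$a+\int_a^b\Big[(1-\rho)\Pr(D_{i-1}+u+B_{n-i}<L)+\rho\Pr(D_{i-1}+u+B_{n-i}<U)\Big]du.$$
2. *For every $d\in[a,b]^n$, whether or not it lies in $\mathcal U$, this policy orders at least $a$ in each period. Its cost is at most*
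$$C^*_{\rm per}+cD_n-G(D_n)\ \le\ C^*_{\rm per}+(s+c)(D_n-U)^++(h-c)^+(L-D_n)^+.$$
3. *No policy meets the first bound in part 2 at every vertex of $[a,b]^n$ and beats it at one of them.*

**Proof.** See the appendix. ∎

Thus protection against inconsistent demand costs nothing in worst-case performance on $\mathcal U$.

If a demand $d_i\ge0$ falls outside $[a,b]$, compute the levels from demands clipped to $[a,b]$. Orders remain nonnegative, because clipping raises a demand by at most $a$. The cost exceeds that of the clipped sequence by at most $\sum_i[(s+c)(d_i-b)^++h(a-d_i)^+]$.

## 4. Continuous-Time Robust Inventory Management

We return to the model of Section 2. A new difficulty arises here. Just after a review there is no uncertainty, so any stock on hand is unwanted, and it cannot be returned. A good policy must hedge within a review interval without leaving costly stock at its end.

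### 4.1. Structural Results

Consider one interval $[0,\Delta]$, and measure demand and orders in excess of the base rate $a$. Excess demand then lies in the set $\mathcal Z$ of functions with $Z(0)=0$ and slopes in $[0,w]$.

Call a function $W$ *regular* if it is concave and Lipschitz on a closed interval and equals $-\infty$ elsewhere. Let $W$ be regular and finite somewhere on $[0,w\Delta]$. For $t\in[0,\Delta]$, define
$$F(t)=\max_{Z\in\mathcal Z}\Big\{-h\int_0^tZ+s\int_t^\Delta Z+W(Z(\Delta))\Big\}.\tag{9}$$

**Lemma 1.** *Problem (9) has a unique maximizer $Z_t$. The function $P(t)=Z_t(t)$ is continuous, $F'=-(s+h)P$, and the following hold.*

1. *There is a number $\lambda_t$ such that $-\lambda_t$ is a supergradient of $W$ at $Z_t(\Delta)$ and $Z_t'(u)=w\,\mathbf 1\{s(\Delta-t)-\ell(t-u)>\lambda_t\}$. In particular,*
$$P(t)=\operatorname{med}\Big\{0,\ \frac wh\big(s(\Delta-t)-\lambda_t\big),\ wt\Big\}.\tag{10}$$
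*Moreover, $P(t)+swt/h$ is nondecreasing.*
2. *For every $Z\in\mathcal Z$, with $x=(P(\Delta)-Z(\Delta))^+$,*
$$\int_0^\Delta\ell(P-Z)+W(Z(\Delta))+\frac{hx^2}{2w}\le pF(0)+(1-p)F(\Delta).\tag{11}$$
3. *If $x>0$ and $W(Z(\Delta))$ is finite, the left derivative of $W$ at $P(\Delta)$ is at least $hx/w$.*

**Proof.** See the appendix. ∎

The quadratic term in (11) is the important one. Nature can leave us with $x$ units of stock only by giving up $hx^2/(2w)$, and this amount will pay for carrying the stock.

### 4.2. Exact Solution

If $c\ge sT$, never ordering is optimal. Assume $c<sT$ and let $A=T-c/s$. Since $\ell(x)=-sx+(s+h)x^+$,
$$cQ(T)+\int_A^T\ell(Q-D)=s\int_A^TD+s\int_A^T(Q(T)-Q)+(s+h)\int_A^T(Q-D)^+.\tag{12}$$

Let $t_0<\dots<t_{k-1}$ be the review epochs before $A$. Put $t_k=A$ and $\Delta_i=t_i-t_{i-1}$. We define functions $V_i$ that are finite exactly on
$$I_i=[\mu_aT-b(T-t_i),\ \mu_bT-a(T-t_i)].$$
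For $z\in I_k$, let
$$V_k(z)=s\int_A^T\min\{z+b(t-A),\ \mu_bT-a(T-t)\}\,dt.$$
The integrand is the largest feasible continuation of demand from $z$. For $i=k,\dots,1$, let
$$\begin{aligned}V_{i-1}(z)={}&p\max_{0\le\delta\le\Delta_i}\Big\{sw\delta\Big(\Delta_i-\frac\delta2\Big)+V_i(z+a\Delta_i+w\delta)\Big\}\\&+(1-p)\max_{0\le\delta\le\Delta_i}\Big\{-\frac{hw\delta^2}2+V_i(z+a\Delta_i+w\delta)\Big\}.\end{aligned}\tag{13}$$
Sup-convolution and averaging preserve regularity, so every $V_i$ is regular. The two maxima are $F(0)$ and $F(\Delta_i)$ for $W(r)=V_i(z+a\Delta_i+r)$.

At epoch $t_{i-1}$, let $P_i$ be the function (10) for this $W$, with $z=D(t_{i-1})$. Define the target
$$R(t)=D(t_{i-1})+a(t-t_{i-1})+P_i(t-t_{i-1}),\qquad t_{i-1}\le t<t_i .$$

**Theorem 2.** *For all parameters with $c<sT$, we have $C^*\ge V_0(0)$. If in addition*
$$\frac12\le\frac s{s+h}\le\frac ab,\tag{14}$$
*then $C^*=V_0(0)$. An optimal policy sets $Q(t)=\sup_{u\le t}R(u)$ for $t<A$ and orders nothing afterwards.*

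Condition (14) says that $h\le s$ and $sw\le ha$. It implies $w\le a$. Write $y_i=R(t_i-)$ and $x_i=(y_i-D(t_i))^+$. The next lemma handles the end of the horizon.

**Lemma 2.** *Assume (14). Let $D\in\Omega$, $1\le j\le k$, and $x=(y_j-D(A))^+$. Then*
$$s\int_A^TD+(s+h)\int_A^T(y_j-D)^+\le V_k(D(A))+\frac{hx^2}{2w}.$$

**Proof.** See the appendix. ∎

**Proof of Theorem 2.** For the lower bound, nature flips coin $i$ at $t_{i-1}$. On $[t_{i-1},t_i]$ it uses the excess demand $Z_0$ of Lemma 1 on heads, and $Z_{\Delta_i}$ on tails. After $A$ it uses the largest feasible continuation. All these paths lie in $\Omega$.

By (1), the conditional expected cost of interval $i$ is at least $E[\sigma_i\int Z]$, whatever the policy. By (12), the purchase cost plus the cost after $A$ is at least $V_k(D(A))$. Recursion (13) then shows that the expected total cost is at least $V_0(0)$.

For the upper bound, fix $D\in\Omega$. Summing (11) over the intervals gives
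$$\int_0^A\ell(R-D)+V_k(D(A))+\sum_{i=1}^k\frac{hx_i^2}{2w}\le V_0(0).\tag{15}$$

Since $sw\le ha$, Lemma 1(1) shows that $R$ is nondecreasing within each interval. So $Q(t)$ is the largest of $R(t)$ and the $y_i$ with $t_i\le t$. For such $i$ we have $R(t)\ge D(t_i)+a(t-t_i)$. Using $a\ge w$,
$$0\le Q(t)-R(t)\le\sum_{i:\,t_i\le t}\big(x_i-w(t-t_i)\big)^+.$$
Put $\tilde x_i=(x_i-w(A-t_i))^+$. Integrating gives
$$\int_0^A\ell(Q-D)\le\int_0^A\ell(R-D)+\sum_{i=1}^k\frac{h(x_i^2-\tilde x_i^2)}{2w}.$$

From $A$ on, $Q=y_j$ for some $j$, and $(y_j-D(A))^+\le\tilde x_j$. By (12) and Lemma 2, the purchase cost plus the cost after $A$ is at most $V_k(D(A))+h\tilde x_j^2/(2w)$. Adding these bounds and applying (15) gives $C(Q,D)\le V_0(0)$. ∎

The worst-case demand is easy to describe. On heads, nature sends a burst at rate $b$ just after a review, when a shortage lasts longest. On tails, it delays any burst until just before the next review.

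### 4.3. A Closed-Form Policy for All Parameters

We now drop (14) and take equally spaced reviews. We scale time so that $\tau_i=i$ and $T=n$.

Attach a price $\lambda\in[-h,s]$ to excess demand. In each period our policy follows the template
$$R_\lambda(t)=\operatorname{med}\{at,\ y+\gamma t,\ bt\},\qquad \gamma=(a-sw/h)^+,\qquad 0\le t\le1.$$
It orders at rate $b$, then at rate $\gamma$, and then possibly at rate $a$. We next specify $y$, a value $g$, and two auxiliary quantities $\theta$ and $\pi$, all as functions of $\lambda$.

**Definition 2.** Let
$$g_0(\lambda)=\begin{cases}pw(s-\lambda)^2/(2s),&\lambda\ge0,\\-\lambda w+(1-p)w(h+\lambda)^2/(2h),&\lambda\le0.\end{cases}$$
If $ha\ge sw$, set $y=w(s-\lambda)/h$, $g=g_0$, $\theta=1-\lambda^-/h$, and $\pi=p$.

If $ha<sw$, put
$$\eta_0=\sqrt{ahw/s},\qquad \lambda_1=s-\sqrt{s(s+h)a/b}>0,\qquad\lambda_2=-h(w-\eta_0)/b<0,$$
and distinguish three ranges.

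- **(I)** If $\lambda_1<\lambda\le s$, set $y=(s-\lambda)\sqrt{ab/(s(s+h))}$, $g=g_0$, $\theta=1$, and $\pi=p$.
- **(II)** If $\lambda_2\le\lambda\le\lambda_1$, let $\eta\ge0$ solve
$$s\eta^2+2hw\eta=w\big[h(2b-a)+2b\lambda-b(\lambda^+)^2/s\big].\tag{16}$$
Set $y=b-\eta$, $g=hw(y-a/2)/b$, $\theta=1$, and $\pi=hw/(s\eta+hw)$.
- **(III)** If $-h\le\lambda<\lambda_2$, set $\theta=(h+\lambda)/(h+\lambda_2)$, $\eta=\eta_0\theta$, $y=b-\eta$, $g=-\lambda w+s\eta^2/(2b)$, and $\pi=hw/(s\eta_0+hw)$.

In all cases, let $m(\lambda)=\pi w(1-\lambda^+/s)+(1-\pi)w(1-\theta)$.

For functions $Q$ and $D$ on $[0,1]$, where $D(0)=0$ and $D$ has slopes in $[a,b]$, define the *stage cost*
$$\Gamma(Q,D)=\int_0^1\ell(Q-D)+\frac h{2b}\big((Q(1)-D(1))^+\big)^2.$$
The last term is the cost of holding the leftover stock if later demand arrives as fast as possible. No policy can avoid it.

**Lemma 3.** *The function $m$ is continuous and strictly decreasing from $w$ to $0$. Hence $v(m(\lambda))=g(\lambda)+\lambda m(\lambda)$ defines a function $v$ on $[0,w]$. For every $\lambda\in[-h,s]$, the following hold.*

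1. *$\Gamma(R_\lambda,D)\le g(\lambda)+\lambda(D(1)-a)$ for every $D$.*
2. *There is a random path $D$, with at most two possible values and $E\,D(1)=a+m(\lambda)$, such that $E\,\Gamma(Q,D)\ge v(m(\lambda))$ for every nondecreasing $Q$ with $Q(t)\le bt$.*
3. *$v$ is concave, $v'(m(\lambda))=\lambda$, $v'$ is Lipschitz, and $v(x)\le\min\{sx,h(w-x)\}$.*

**Proof.** See the appendix. ∎

Let $\mu^*$ maximize $c\mu+v(\mu-a)$ over $[\mu_a,\mu_b]$, and let $\bar C$ be the maximum. Define $\lambda^*$ by $m(\lambda^*)=\mu^*-a$.

**Theorem 3.** *Let $n\ge2$ and $\tau_i=i$. Consider the policy*
$$Q(t)=\max\{Q(i-),\ D(i)+R_{\lambda^*}(t-i)\},\qquad i\le t<i+1,$$
*with $Q(0-)=0$ and $Q(n)=Q(n-)$.*

1. *For every demand path with rates in $[a,b]$, whether or not it lies in $\Omega$,*
$$C(Q,D)\le n\bar C+cw+|c+\lambda^*|\operatorname{dist}\big(D(n),[n\mu_a,n\mu_b]\big).$$
2. *$C^*\ge n\bar C-K\ln n$, where $K$ depends only on $a,b,c,s,h$.*

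*In particular, $C^*/n\to\bar C$, and the policy is optimal up to an additive $O(\log n)$.*

**Proof of Theorem 3.** Write $R=R_{\lambda^*}$ and $D_i(t)=D(i+t)-D(i)$.

*Part 1.* By induction, $Q((i+1)-)=D(i)+R(1)$. The stock $x_i=(Q(i-)-D(i))^+$ at a review therefore satisfies $x_i\le R(1)-a\le\min\{y,w\}$.

Since $R(t)\ge\min\{bt,y\}$, the policy exceeds its template in period $i$ by at most $(x_i-bt)^+$. This costs at most $hx_i^2/(2b)$, which is the last term of $\Gamma(R,D_{i-1})$. Also $Q(n)\le D(n)+w$. Lemma 3(1) now gives
$$C(Q,D)\le cD(n)+cw+ng(\lambda^*)+\lambda^*(D(n)-na)=n\bar C+cw+(c+\lambda^*)(D(n)-n\mu^*).$$
The optimality of $\mu^*$ means that $(c+\lambda^*)(\mu-\mu^*)\le0$ for $\mu\in[\mu_a,\mu_b]$. Part 1 follows.

*Part 2.* By enlarging $K$, we may assume $n>2+c/s$. Fix any policy. Let $Q_i(t)=\min\{Q(i+t)-D(i),\,bt\}$, using the left limit at $t=1$. Because $D_i(t)\le bt$,
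$$\ell\big(Q(i+t)-D(i+t)\big)=\ell\big(Q_i(t)-D_i(t)\big)+h\big(Q(i+t)-D(i)-bt\big)^+.$$
For $i\ge1$, monotonicity of $Q$ gives $Q(i+t)-D(i)\ge Q_{i-1}(1)-D_{i-1}(1)$, and the right-hand side is at most $b$. So the integral of the last term is at least the last term of $\Gamma(Q_{i-1},D_{i-1})$. By (12), the purchase cost plus the cost after $A$ is at least $cD(A)\ge cD(n)-c^2b/s$. Hence
$$C(Q,D)\ge cD(n)-\frac{c^2b}s+\sum_{i=0}^{n-2-\lceil c/s\rceil}\Gamma(Q_i,D_i).\tag{17}$$

Nature will spend exactly $n(\mu^*-a)$ units of excess demand. With $j$ periods remaining, let $r_j$ be the unspent amount and $M_j=r_j/j$. While $w\le r_j\le(j-1)w$, call the period *active* and draw its demand from Lemma 3(2) with mean excess $M_j$. Let $J\ge1$ be the number of periods remaining when this condition first fails. Nature then spreads $r_J\in[0,Jw]$ evenly over those periods. Every resulting path lies in $\Omega$ and has $D(n)=n\mu^*$.

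In an active period, $M_{j-1}-M_j$ has conditional mean zero and absolute value at most $w/(j-1)$. If $\beta$ is the Lipschitz constant of $v'$, then
$$jv(M_j)\le v(M_j)+(j-1)E[v(M_{j-1})\mid\text{past}]+\frac{\beta w^2}{2(j-1)}.$$
Lemma 3(3) also gives $Jv(M_J)\le(s+h)w$. Therefore
$$E\sum_{j\text{ active}}v(M_j)\ge nv(\mu^*-a)-\tfrac12\beta w^2(1+\ln n)-(s+h)w.$$
Each active period has conditional expected stage cost at least $v(M_j)$, and every stage cost is nonnegative. The sum in (17) omits only $1+\lceil c/s\rceil$ periods, and $v\le sw$. Taking expectations in (17) proves part 2. ∎

**Remark 1.** The second inequality in (14) cannot be relaxed. Suppose $ha<sw$, and take $c=0$, $\mu_a=a$, $\mu_b=b$, and $\tau_i=i$. Then (13) gives $V_0(0)=n\kappa w/2$. At $\lambda=0$ we have $y>a$, and (16) gives
$$\bar C=g(0)=\frac{\kappa w}2+\frac{\kappa(y-a)^2}{2b}.$$
So $C^*>V_0(0)$ for large $n$.

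## 5. Comparisons and Review Frequency

### 5.1. A Comparison with the Rolling-Horizon Policy

Take $c=0$ and $\tau_i=i$. On consistent demand, the sample-path-dependent policy of Wagner (2018, Theorem 3) keeps cumulative orders at the larger of the amount already ordered and
$$\frac{s\overline D(t)+h\underline D(t)}{s+h}.$$
Here $\overline D$ and $\underline D$ are the extreme cumulative demands consistent with the latest review.

First let $\mu_a=a$ and $\mu_b=a+w/n$, and suppose demand stays at rate $a$. At every review a full period at rate $b$ remains possible. The rolling-horizon policy therefore pays at least $\kappa w/2$ in every period. Ordering at rate $a$ and clearing the backlog at each review costs at most $sw$ on every path in $\Omega$. So the worst-case cost of the rolling-horizon policy is at least $pn/2$ times the optimum.

Next take the demand and mismatch parameters of Wagner's Section 5.1: $a=1/2$, $b=3/2$, $\mu_a=\mu_b=1$, $s=2$, and $h=1$. Definition 2 gives $\lambda^*=-1/3$, $y=1$, and $\bar C=1/3$. Our policy orders at rate $3/2$ until it has covered one unit of demand since the last review, and then stops. It never costs more than $n/3$ on $\Omega$.

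For even $n$, consider $n/2-1$ periods at rate $b$, then $n/2$ periods at rate $a$, and then one period at rate $b$. Before the last period, the rolling-horizon target grows at rate $7/6$. Each of the initial high periods costs $1/3$. Each low period after the first starts with stock $2/3$ and costs
$$\int_0^1\Big(\max\Big\{\frac23,\frac{7t}6\Big\}-\frac t2\Big)dt=\frac{11}{21}.$$
The total is at least $3n/7-6/7$. Asymptotically, this is at least $9/7$ times the optimum.

### 5.2. The Review Frequency

Rescaling Theorem 3 shows that, with reviews every $\Delta$ time units, the optimal long-run cost per unit time is
$$\max_{\mu\in[\mu_a,\mu_b]}\{c\mu+\Delta\,v(\mu-a)\}.$$
Suppose $\mu_a=\mu_b=\mu\in(a,b)$ and each review costs $k_0>0$. The best constant review interval is then $\sqrt{k_0/v(\mu-a)}$.

## 6. Conclusion

Bounds on cumulative demand do not put the adaptive problem out of reach. In the periodic model with final settlement, a coin with bias $h/(s+h)$ yields the optimal policy and cost in closed form. The same coin solves the continuous-time model under (14). For all parameters and equally spaced reviews, charging each period for the stock it leaves behind yields a closed-form policy within $O(\log n)$ of optimal.

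We have not found the exact finite-horizon optimum of the continuous-time model when (14) fails, and we have not shown that the logarithmic term is necessary. These questions remain open.

## Appendix A. Auxiliary Proofs

**Proof of Corollary 1.** For all real $z$, define
$$\tilde V_i(z)=(n-i)\kappa w+E\,G(z+B_{n-i}).$$
Its right derivative is $(s+h)\tilde\varphi_i-s$, where
$$\tilde\varphi_i(u)=(1-\rho)\Pr(u+B_{n-i}<L)+\rho\Pr(u+B_{n-i}<U).$$
The functions $\tilde\varphi_i$ are nonincreasing and satisfy (4) everywhere. The functions $\tilde V_i$ satisfy (5) with $\overline z=z+b$ and $\underline z=z+a$.

The derivations of (7) and (8) therefore apply to every $d\in[a,b]^n$. They show that each order is at least $a$ and that $\sum_i\ell(Q_i-D_i)+G(D_n)\le\tilde V_0(0)$.

It remains to identify $\tilde V_0(0)$. Here
$$L_i=\max\{ia,\ L-(n-i)b\},\qquad U_i=\min\{ib,\ U-(n-i)a\}.$$
Let $z\in[L_{i-1},U_{i-1}]$. If $z+b>U_i$, then $U_i=U-(n-i)a$, so $\tilde V_i$ has slope $-s$ beyond $U_i$. If $z+a<L_i$, then $L_i=L-(n-i)b$, so $\tilde V_i$ has slope $h$ below $L_i$. Replacing $z+b$ and $z+a$ by $\overline z$ and $\underline z$ thus leaves (5) unchanged.

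Since $\tilde V_n=V_n$ on $[L,U]$, induction gives $\tilde V_0(0)=V_0(0)=C^*_{\rm per}$. The inequality between the two bounds in part 2 follows from the definition of $G$, and $cz\le G(z)$ on $[L,U]$. This proves parts 1 and 2.

For part 3, let $d_i=\xi_i$. By (1), every policy has expected cost at least $n\kappa w+cE\,B_n$. This equals the expectation of the first bound in part 2, and every vertex has positive probability. ∎

**Proof of Lemma 1.** The integral terms in (9) equal $\int_0^\Delta\Lambda_t(u)Z'(u)\,du$, where $\Lambda_t(u)=s(\Delta-t)-\ell(t-u)$. Their maximum subject to $Z(\Delta)=r$ is a concave Lipschitz function of $r\in[0,w\Delta]$.

Since $W$ is regular, the supergradient sum rule gives a number $\lambda_t$ such that every maximizer $Z$ of (9) has $-\lambda_t\in\partial W(Z(\Delta))$ and maximizes $\int(\Lambda_t-\lambda_t)Z'$. The level sets of $\Lambda_t$ are null, so $Z'=w\mathbf 1\{\Lambda_t>\lambda_t\}$. This proves uniqueness and (10).

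The feasible set is compact in the uniform norm. So $Z_t$ is continuous in $t$, and Danskin's theorem gives $F'(t)=-(s+h)P(t)$.

*Monotonicity.* Let $t<t'$, and note that $\Lambda_{t'}\le\Lambda_t$. If $\lambda_{t'}\ge\lambda_t$, the formula for $Z'$ gives $Z_{t'}(\Delta)\le Z_t(\Delta)$. If $\lambda_{t'}<\lambda_t$, concavity of $W$ gives the same inequality. So $Z_t(\Delta)$ is nonincreasing in $t$.

If $\lambda_{t'}>\lambda_t$, concavity also gives the reverse inequality. The nested sets
$$\{\Lambda_{t'}>\lambda_{t'}\}\subseteq\{\Lambda_{t'}>\lambda_t\}\subseteq\{\Lambda_t>\lambda_t\}$$
then have equal measure, and $\lambda_t$ is also a valid multiplier at $t'$. We may therefore assume $\lambda_{t'}\le\lambda_t$. Now (10) gives $P(t')\ge P(t)-sw(t'-t)/h$, which completes part 1.

*Inequality (11) without the quadratic term.* For measurable $S\subseteq[0,\Delta]$, let $\sigma_S=s$ on $S$ and $\sigma_S=-h$ elsewhere. Put
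$$\Phi(S)=\max_{Z\in\mathcal Z}\Big\{\int\sigma_SZ+W(Z(\Delta))\Big\},$$
so that $F(t)=\Phi([t,\Delta])$. The set $\mathcal Z$ is closed under pointwise maximum and minimum. Given maximizers for $S$ and $S'$, use their maximum for $S\cup S'$ and their minimum for $S\cap S'$. The rearrangement inequality gives
$$\Phi(S)+\Phi(S')\le\Phi(S\cup S')+\Phi(S\cap S').$$

Let $S=[t,t']\cup S_0$ with $S_0\subseteq[t',\Delta]$, and take $S'=[t',\Delta]$. Then
$$\Phi(S)\le\Phi(S_0)+F(t)-F(t')=\Phi(S_0)+(s+h)\int_t^{t'}P.$$
By induction, $\Phi(S)\le F(\Delta)+(s+h)\int_SP$ for finite unions of intervals. By approximation in measure, the same holds for open sets.

Write $H(Z)=\int\ell(P-Z)+W(Z(\Delta))$ and take $S=\{Z>P\}$. We obtain
$$H(Z)\le\Phi(S)-\int\sigma_SP\le F(\Delta)+h\int_0^\Delta P=pF(0)+(1-p)F(\Delta)=:\bar H.$$
The final equality uses $(s+h)\int_0^\Delta P=F(0)-F(\Delta)$.

*The quadratic term.* Let $r=P(\Delta)$ and $Y=Z_\Delta$. Then $Y(u)=(r-w(\Delta-u))^+$, which is the lowest path in $\mathcal Z$ ending at $r$. Since $Z_t(\Delta)\ge r$, we have $Z_t\ge Y$ for all $t$. Hence $P\ge Y$ and $H(Y)=\bar H$.

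Suppose $Z(\Delta)=r-x$ with $x>0$ and $W(r-x)$ finite. The identity $H(Z)+H(Y)=H(Z\vee Y)+H(Z\wedge Y)$ gives $H(Z)\le H(Z\wedge Y)$. A path in $\mathcal Z$ ending at $r'$ has integral at least $r'^2/(2w)$. With $f(r')=W(r')-hr'^2/(2w)$, it follows that
$$H(Z)\le h\int P+f(r-x).$$
On $[0,w\Delta]$, the function $f$ is strongly concave with modulus $h/w$ and attains its maximum $F(\Delta)$ at $r$. Thus $f(r-x)\le F(\Delta)-hx^2/(2w)$, which proves (11).

The left derivative of $f$ at $r$ is nonnegative. So that of $W$ is at least $hr/w\ge hx/w$, which proves part 3. ∎

**Proof of Lemma 2.** The claim is immediate if $x=0$. Let $x>0$, write $y=y_j\in I_j$, and put $u_0=hx/(sw)$.

We first show that $u_0\le T-A$, or equivalently that $x\le wc/h$. If $y+a(T-t_j)\le\mu_aT$, then
$$y+a(T-A)\le D(T)\le D(A)+b(T-A).$$
Hence $x\le wc/s\le wc/h$.

Otherwise we use the following bound: $V_i(z)-V_i(z-\epsilon)\le c\epsilon$ whenever $z\in I_i$ and $0\le\epsilon\le z+a(T-t_i)-\mu_aT$. It holds for $i=k$, since the slope of $V_k$ is at most $s(T-A)=c$. It passes from $i$ to $i-1$ by using, at $z-\epsilon$, the maximizers in (13) for $z$. So the left derivative of $V_j$ at $y$ is at most $c$. Lemma 1(3) then gives $hx/w\le hx_j/w\le c$.

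Next,
$$D(A)+wu_0\le y\le\mu_bT-a(T-A).$$
So the largest feasible continuation from $D(A)$ has rate $b$ on $[A,A+u_0]$. Put $e(u)=D(A)+bu-D(A+u)$, which has slopes in $[0,w]$. Then
$$V_k(D(A))-s\int_A^TD\ge s\int_0^{u_0}e.$$

Demand reaches $y$ at a time $A+u_1$ with $u_1\le x/a\le u_0$. Let $e_1=e(u_1)$, so that $bu_1=x+e_1$. We have $y-D(A+u)=x-bu+e(u)$. Also $e(u)\le\min\{wu,e_1\}$ before $u_1$, and $e(u)\ge e_1$ afterwards. Therefore
$$\begin{aligned}(s+h)\int_A^T(y-D)^+-s\int_0^{u_0}e&\le(s+h)\Big(xu_1-\frac{bu_1^2}2\Big)+h\Big(e_1u_1-\frac{e_1^2}{2w}\Big)-se_1(u_0-u_1)\\&=\frac{(s+h)(x+e_1)^2}{2b}-\frac{he_1^2}{2w}-\frac{hxe_1}w.\end{aligned}$$
By (14), $(s+h)/b\le h/w$. The last expression is thus at most $hx^2/(2w)$. ∎

**Proof of Lemma 3.** *The function $m$.* In range (II), $\eta$ is strictly increasing in $\lambda$. Substitution in (16) shows that $\eta=\eta_0$ at $\lambda_2$ and $\eta=w$ at $\lambda_1$. It follows that $\theta$, $\pi$, and $m$ are continuous, with $\pi\ge p$, $m(-h)=w$, and $m(s)=0$. If $a=0$, ranges (I) and (III) are empty.

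Outside range (II), $m$ is piecewise linear with negative slopes. In range (II) with $\lambda\ge0$, we have $m=\pi w(1-\lambda/s)$ with $\pi$ decreasing, so $m'\le-pw/s$. In range (II) with $\lambda\le0$, we have $m=hw^2/(s\eta+hw)$, and (16) gives
$$m'=-\frac{shbw^3}{(s\eta+hw)^3}\le-\frac{shb}{(s+h)^3}.$$
So $m$ has a Lipschitz inverse.

*Part 1.* Apply Lemma 1 with $\Delta=1$ and $W(r)=-\lambda r$. Then $\lambda_t=\lambda$, and direct maximization gives
$$F(0)=\frac{sw}2-\lambda w+\frac{w(\lambda^+)^2}{2s},\qquad F(1)=\frac{w(\lambda^-)^2}{2h},\qquad pF(0)+(1-p)F(1)=g_0(\lambda).$$
If $ha\ge sw$, then $R_\lambda(t)=at+P(t)$. Part 1 follows from (11) and $b\ge w$.

Now let $ha<sw$, so that $R=R_\lambda=\operatorname{med}\{at,y,bt\}$. Put $\tilde R(t)=R(t)-at$ and
$$\Psi(t)=F(t)+h\int_0^t\tilde R-s\int_t^1\tilde R.$$
Every demand path satisfies $D\le R$ up to $t=\sup\{u\le1:D(u)\le y\}$ and $D\ge R$ afterwards. Hence
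$$\int\ell(R-D)-\lambda(D(1)-a)\le\Psi(t).$$

We have $\Psi'=(s+h)(\tilde R-P)$. By (10), $at+P(t)$ is the median of $at$, $bt$, and a decreasing line. So $\Psi'$ is first nonpositive and then nonnegative, and $\Psi\le\max\{\Psi(0),\Psi(1)\}$.

Moreover, if $D(1)<R(1)$, then $D\le R$ throughout. It therefore suffices to show that $\Psi(0)=g$ and that
$$g^-:=\max_D\Big\{h\int(R-D)+\frac h{2b}\big((R(1)-D(1))^+\big)^2-\lambda(D(1)-a)\Big\}$$
also equals $g$. Note that $g^-\ge\Psi(1)$.

In range (I), $y<a$ and $\int\tilde R=wy^2/(2ab)$. The maximum defining $g^-$ is attained at $D(t)=at$. Substituting $y$ gives $\Psi(0)=g^-=g_0$.

In ranges (II) and (III), $y\ge a$ and $\int(bt-R)=\eta^2/(2b)$. So
$$\Psi(0)=\frac{s\eta^2}{2b}-\lambda w+\frac{w(\lambda^+)^2}{2s}.$$
This equals $g$, by (16) in range (II) and by definition in range (III).

For $g^-$ it suffices to consider the lowest path with each endpoint. Such a path has rate $a$ until some time $\vartheta$ and rate $b$ afterwards. Its objective value is
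$$f(\vartheta)=h\Big[w\vartheta-\frac{w\vartheta^2}2-\frac{\eta^2}{2b}+\frac{((w\vartheta-\eta)^+)^2}{2b}\Big]-\lambda w(1-\vartheta).$$
This function is concave and differentiable. For $w\vartheta\ge\eta$,
$$f(\vartheta)=\frac{hw}b\,\vartheta\Big(y-\frac{a\vartheta}2\Big)-\lambda w(1-\vartheta),\qquad f'(\vartheta)=\frac{hw}b\Big(y+\frac{\lambda b}h-a\vartheta\Big).$$
In both ranges, $w\theta\ge\eta$.

In range (II), $f'(1)\ge0$. This is clear for $\lambda\ge0$. For $\lambda\le0$, (16) gives
$$y+\frac{\lambda b}h=\frac{s\eta^2}{2hw}+\frac a2\ge a,$$
because $\eta\ge\eta_0$. In range (III), $y+\lambda b/h=a\theta$, so $f'(\theta)=0$. In each case $g^-=f(\theta)=g$.

*Part 2.* Let $D^+$ have rate $b$ until $1-\lambda^+/s$ and rate $a$ afterwards. Let $D^-$ have rate $a$ until $\theta$ and rate $b$ afterwards. Choose $D^+$ with probability $\pi$ and $D^-$ otherwise. The mean excess demand is $m(\lambda)$, and
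$$E\,\Gamma(Q,D)\ge\pi s\int(D^+-Q)+(1-\pi)\Big[h\int(Q-D^-)+\frac h{2b}\big((Q(1)-D^-(1))^+\big)^2\Big].\tag{18}$$

If $ha\ge sw$, or in range (I), then $\pi=p$ and the two paths attain $F(0)$ and $F(1)$. Dropping the square in (18), the terms in $Q$ cancel and leave $g_0(\lambda)+\lambda m(\lambda)$.

In ranges (II) and (III), the coefficient of $\int Q$ is nonpositive, because $\pi\ge p$. So replacing $Q$ by $\min\{bt,y'\}$, where $y'=Q(1)\le b$, does not increase the right-hand side of (18). The resulting expression is convex in $y'$. Its derivative at $y'=y$ is
$$\frac{(1-\pi)hw\theta-\pi s\eta}b=0.$$
Its minimum is therefore attained at $Q=R$, where it equals
$$\pi\Psi(0)+(1-\pi)f(\theta)+\lambda m(\lambda)=g(\lambda)+\lambda m(\lambda).$$

*Part 3.* Apply part 2 with $Q=R_{\lambda'}$, and then part 1. This gives $v(m(\lambda))\le g(\lambda')+\lambda'm(\lambda)$ for all $\lambda'$. Hence
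$$v(x)=\min_{\lambda'\in[-h,s]}\{g(\lambda')+\lambda'x\}.$$
So $v$ is concave and has the supergradient $m^{-1}(x)$ at $x$. This supergradient is Lipschitz in $x$, so it is the derivative. Finally, $g(s)=0$ and $g(-h)=hw$ give the two upper bounds on $v$. ∎
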